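# Computational Limits of Doubly Robust Learning with Convex Losses on Data Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust (DR) learning on ratings missing not at random has a generalization bound whose bias term is an average product of propensity errors and imputation errors. The bound concerns an exact minimizer of the DR estimator, which can be nonconvex even when the loss and the hypothesis space are convex. We determine what remains of this guarantee for efficient learners over convex hypothesis spaces. Our lower bounds are unconditional for learners that access the space through a linear optimization oracle. For polynomial-time learners given explicit linear models, they assume the $k$-part bipartite planted clique conjecture.

First, we give an exact formula for the best asymptotic bias of an efficient proper learner. It holds for every convex Lipschitz loss and all linear error budgets, provided that ratings, imputed ratings and propensities take finitely many values. Second, we solve the case of mean absolute error with ratings in $[0,1]$. If the product bias is below $B$ for all predictions, exact minimization guarantees a bias of $2B$. The best efficient learner, proper or not, guarantees a bias between $\sqrt B-3B$ and $\sqrt B$.

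## 1 Introduction

Users choose which items to rate, so the ratings available to a recommender system are missing not at random (MNAR). A learner can compensate by weighting observed ratings with inverse propensities (Schnabel et al., 2016) or by imputing the errors on missing ratings. Wang et al. (2019) combine the two corrections in a doubly robust (DR) estimator. They bound the prediction inaccuracy of its minimizer using a variance term and a bias term. The bias term is an average *product* of propensity errors and imputation errors, so two moderately accurate models yield a very accurate result.

This guarantee says nothing about how to find the minimizer. Wang et al. state their theory for mean square error (MSE) and mean absolute error (MAE), but train with squared errors. With imputed ratings, the DR estimator of MSE is convex. The DR estimator of MAE generally is not, because it gives negative weights to some imputed errors.

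Nonconvexity of one objective does not make a learning problem hard. With fully observed ratings, MAE minimization over a convex space is a convex program. It remains one under either correction alone. One might therefore expect a better objective, or a better training procedure, to attain the product bias efficiently.

We show that this is impossible in the worst case, and we find the guarantee that replaces it. We consider two kinds of efficient learners. For learners that use a linear optimization oracle, our results are unconditional. For polynomial-time learners on explicit $\ell_1$-constrained linear models, the lower bounds assume a planted clique conjecture of Brennan & Bresler (2020). In both cases the bias is measured with error budgets fixed and the variance term tending to zero.

Our contributions are the following.

- We characterize the optimal bias of efficient proper learners exactly, for every convex Lipschitz loss, when the ratings, imputations and propensities take finitely many values. It is the value of a linear program about a single user-item pair. Feasible solutions give hard instances, and dual solutions give algorithms.
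- For MAE with ratings in $[0,1]$, we show that a product bias $B$ becomes $(1+o(1))\sqrt B$ as $B\to0$. The lower bound also covers improper learners and learners that fit their own imputation or propensity models.
- For MAE we find, up to constants, the optimal bias under separate budgets on the two errors and on every equally spaced rating scale. When both errors have root mean square $\epsilon$, efficient learners get order $\epsilon^{3/2}$, whereas exact minimization gets $O(\epsilon^2)$.

## 2 Preliminaries

Index the user-item pairs by $j=1,\dots,n$. Pair $j$ has a *state* $s_j=(r_j,\gamma_j,p_j,\hat p_j)$. It consists of a true rating $r_j\in[0,1]$, an imputed rating $\gamma_j\in[0,1]$, a propensity $p_j\in[0,1]$ and a learned propensity $\hat p_j\in(0,1]$. The indicators $o_j\sim\mathrm{Bernoulli}(p_j)$ are independent. The learner sees the *observations* $\omega_j=(\gamma_j,\hat p_j,o_j,o_jr_j)$.

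The loss $\ell(f,r)\in[0,1]$ is convex and 1-Lipschitz in $f\in[0,1]$. The hypothesis space $\mathcal H\subseteq[0,1]^n$ is nonempty, compact and convex. An *instance* consists of $\mathcal H$ and the states, which are fixed before the indicators are drawn. The prediction inaccuracy of $f\in[0,1]^n$ and its excess are

$$\mathcal P(f)=\frac1n\sum_j\ell(f_j,r_j),\qquad \mathrm{Ex}(f)=\mathcal P(f)-\min_{f'\in\mathcal H}\mathcal P(f').$$

A learner outputs $\hat f\in[0,1]^n$. It is *proper* if its output always lies in $\mathcal H$.

**Variance term.** Let $N_1,\dots,N_n$ be independent with density $e^{-|x|}/2$, and put

$$\sigma=\frac1n\,\mathbb E\max_{f\in\mathcal H}\sum_j\frac{N_jf_j}{\hat p_j}+\frac1{n^{3/2}}\sum_j\frac1{\hat p_j}.$$

This weighted complexity plays the role of the variance term of Wang et al., who treat finite spaces. It controls uniform deviations in the standard way (see appendix for proofs).

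**Lemma 2.1** (Uniform Deviation)**.** *Let $Z_j$ be independent with $|Z_j|\le1/\hat p_j$, and let each $\varphi_j$ be $c$-Lipschitz. Then*

$$\mathbb E\sup_{f\in\mathcal H}\frac1n\sum_j(Z_j-\mathbb EZ_j)\varphi_j(f_j)\le2c\sigma .$$

**DR estimator.** Write $\Delta_j=1-p_j/\hat p_j$ and $\xi_j=|r_j-\gamma_j|$. For MAE, the error deviation is $\delta_j(x)=|x-r_j|-|x-\gamma_j|$, and the DR estimator is

$$\mathcal E_{\rm DR}(f)=\frac1n\sum_j\Big(|f_j-\gamma_j|+\frac{o_j\delta_j(f_j)}{\hat p_j}\Big).$$

Since $\max_x|\delta_j(x)|=\xi_j$, the largest value over all predictions of the bias term in Wang et al. (2019, Theorem 4.1) is $\frac1n\sum_j|\Delta_j|\xi_j$. Suppose this is below $B$. Lemma 2.1 with $c=2$ gives $\mathbb E\sup_{\mathcal H}\pm(\mathcal E_{\rm DR}-\mathcal P)\le B+4\sigma$. Hence the exact minimizer $f^\ddagger$ of $\mathcal E_{\rm DR}$ over $\mathcal H$ satisfies

$$\mathbb E\,\mathrm{Ex}(f^\ddagger)\le2B+8\sigma.\tag{1}$$

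**Efficient learners.** We consider two models of randomized learners.

- An *oracle learner* accesses $\mathcal H$ only through an oracle that returns some minimizer over $\mathcal H$ of a given linear function. For large $n$ it makes at most $e^{\sqrt n}$ calls. Its other computation is unrestricted.
- A *polynomial-time learner* receives an offset $f^0\in[0,1]^n$ and a feature matrix $X$ that define
$$\mathcal H=\{f^0+X\theta:\|\theta\|_1\le1\}\cap[0,1]^n.\tag{2}$$
It runs in time polynomial in the size of $X$.

As is customary in reductions between statistical problems, algorithms may use real arithmetic and sample from standard distributions. Lower bounds in the second model assume the following case of the $k$-part bipartite planted clique conjecture (Brennan & Bresler, 2020, Conjecture 2.3).

**Conjecture 2.1** (Planted Clique)**.** *Let $m$ be a fourth power. Take a matrix of independent fair bits with $m^5$ columns, whose rows form $m^{3/4}$ known parts of size $m$. In the planted version, choose one uniform row from each part and a uniform set of $m^2$ columns, and set all their intersections to one. No polynomial-time test distinguishes the two versions with error tending to zero.*

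On each side, the planted set is polynomially smaller than the square root of the side.

**Bias of a learner.** A *specification* $\mathcal M$ consists of a set of allowed states and finitely many budgets $\mathbb E\,c_k(s)<b_k$, which some distribution on these states satisfies. An instance *obeys* $\mathcal M$ if the empirical distribution of its states does. An example is the single budget $\mathbb E|\Delta|\xi<B$.

A learner *guarantees bias $v$* on $\mathcal M$ if

$$\limsup_{n\to\infty}\ \sup\ \mathbb E\,\mathrm{Ex}(\hat f)\le v,$$

where the supremum is over instances of size $n$ that obey $\mathcal M$ and have $\sigma\le n^{-1/7}$. The *optimal bias* of a class of learners is the infimum of the biases that its members guarantee. Our upper bounds hold for every $\sigma$. The exponent $1/7$ records how small the variance term is in our hard instances.

## 3 Martingale Lower Bound

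Suppose that $\mathcal H$ contains a known prediction $F$ and a better prediction $U$ that is hard to locate. A linear objective built from the observations favors $U$ only if the observations predict the direction $U-F$. The next definition describes when they do not.

A *martingale coupling* $\nu$ is a law of a state $s$ and two numbers $F,U\in[0,1]$ such that

$$\mathbb E[U\mid F,\omega]=F.\tag{3}$$

Here $\omega$ is generated by drawing $o\sim\mathrm{Bernoulli}(p)$ given $(s,F,U)$. The *gain* and the *improper gain* of $\nu$ are

$$\mathrm{gain}(\nu)=\mathbb E\,\ell(F,r)-\mathbb E\,\ell(U,r),\qquad \mathrm{gain}^\circ(\nu)=\inf_a\mathbb E\,\ell(a(F,\omega),r)-\mathbb E\,\ell(U,r),$$

where $a$ ranges over $[0,1]$-valued functions. Define

$$V(\mathcal M)=\sup\{\mathrm{gain}(\nu):\ \nu\text{ is a finitely supported martingale coupling whose state law obeys }\mathcal M\}.$$

The objective and the constraints are linear in $\nu$, and neither involves $\mathcal H$ or $n$.

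Table 1: A martingale coupling with $F=b$, $\gamma=2b$ and $\hat p=b$, where $0<b\le\frac12$ and $D=2-3b+2b^2\ge1$.

| Type | Probability | $r$ | $p$ | $U$ |
|---|---|---|---|---|
| 1 | $(1-b)^2/D$ | $2b$ | $0$ | $2b$ |
| 2 | $(1-b)/D$ | $0$ | $b$ | $0$ |
| 3 | $b^2/D$ | $0$ | $1$ | $1$ |

Table 1 illustrates the definition. On observed pairs, the contributions of types 2 and 3 to $\mathbb E[U-F]$ are $\mp b^2(1-b)/D$. On missing pairs, those of types 1 and 2 are $\pm b(1-b)^2/D$. Thus Eq. 3 holds.

A missing rating is equally likely to be $0$ or $2b$, whereas $U$ errs only on type 3. Type 3 is also the only type on which both the propensity and the imputation are wrong. For MAE we obtain

$$\mathrm{gain}^\circ=\frac{2b(1-b)^2-b^2}{D}=b-\frac{2b^2}D,\qquad \mathbb E|\Delta|\xi=\frac{2b^2(1-b)}D<\frac{b^2}{1-b}.\tag{4}$$

So the gain is about the square root of the product bias. The following theorem turns every such coupling into a lower bound (see appendix for proofs).

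**Theorem 3.1** (Lower Bound)**.** *Let $\nu$ be a finitely supported martingale coupling whose state law obeys $\mathcal M$. No proper oracle learner guarantees a bias below $\mathrm{gain}(\nu)$ on $\mathcal M$, and no oracle learner guarantees a bias below $\mathrm{gain}^\circ(\nu)$. Under Conjecture 2.1, both statements hold for polynomial-time learners.*

The reduction from planted clique draws the observations first. It then draws many candidates for $U-F$ from their conditional law and lets the unknown clique select among them. By Eq. 3, the matrix of candidates is centered and therefore has small operator norm. This makes it possible to hide all unselected candidates in isotropic noise.

## 4 Optimal Learning Approach

We now show that martingale couplings are the only obstruction. A *gradient rule* is a function $G(f,\omega)$ of a scalar prediction and one observation. Its *defect* at a state $s$ is

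$$\Gamma_G(s)=\sup_{f,u\in[0,1]}\big\{\ell(f,r)-\ell(u,r)-\mathbb E[G(f,\omega)\mid s]\,(f-u)\big\}.$$

The defect is zero when the mean of $G$ is a subgradient of the true loss. Algorithm 1 feeds the rule to an online linear optimizer and reads each observation at most once.

**Algorithm 1** One-Pass Learning with a Gradient Rule

> **input:** observations, an oracle for $\mathcal H$, and a rule with $|G(f,\omega_j)|\le c_j:=\Lambda/\hat p_j$
>
> Draw a uniform ordering $j_1,\dots,j_n$ of the pairs. Set $T=\lceil n/2\rceil$ and $D_t=\{j_t,\dots,j_n\}$.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. For $n$ fresh draws of $(N_j)_{j\in D_t}$, minimize $\sum_{i<t}G_if_{j_i}+\sum_{j\in D_t}c_jN_jf_j$ over $f\in\mathcal H$.
> 2. Let $f^t$ be the average of the $n$ minimizers, and set $G_t=G(f^t_{j_t},\omega_{j_t})$.
>
> **output:** $\hat f=\frac1T\sum_tf^t$

The algorithm is proper and makes at most $n^2$ oracle calls. For the spaces in Eq. 2, each call is a linear program. It is therefore efficient in both models whenever $G$ is easy to evaluate. It has the following guarantee (see appendix for proofs).

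**Theorem 4.1** (Excess Bound)**.** *On every instance, the output of Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Ex}(\hat f)\le\frac1n\sum_j\Gamma_G(s_j)+(2\Lambda+5)\sigma .$$

Gradient rules are the Lagrange multipliers of Eq. 3. As a result, the upper and lower bounds meet.

**Theorem 4.2** (Exact Optimal Bias)**.** *Suppose $\mathcal M$ has finitely many allowed states. The optimal bias of proper oracle learners equals $V(\mathcal M)$. Under Conjecture 2.1, so does the optimal bias of proper polynomial-time learners.*

*Proof.* Theorem 3.1 gives the lower bound. For the upper bound, let $\mathcal N$ be the set of all laws of $(s,F,U)$ that satisfy the budgets with weak inequalities. This set is convex and weakly compact. Let $G$ range over rules that are polynomials in $f$ for each of the finitely many values of $\omega$, and put

$$J(\nu,G)=\mathbb E_\nu\big[\ell(F,r)-\ell(U,r)-G(F,\omega)(F-U)\big].$$

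This function is continuous and affine in each argument, and $\mathcal N$ is compact. The minimax theorem (Sion, 1958) gives

$$\inf_G\max_{\nu\in\mathcal N}J(\nu,G)=\max_{\nu\in\mathcal N}\inf_GJ(\nu,G).$$

Polynomials are dense in the continuous functions. Thus the inner infimum on the right is $\mathrm{gain}(\nu)$ if Eq. 3 holds, and $-\infty$ otherwise.

We claim that every martingale coupling $\nu\in\mathcal N$ has gain at most $V(\mathcal M)$. Replace $U$ by $\mathbb E[U\mid F,s]$. This preserves Eq. 3 and, by convexity, does not reduce the gain. Given $F$, the law is now almost surely a finitely supported martingale coupling. The state law and the gain form a finite-dimensional vector, so Carathéodory's theorem reproduces this vector with a finite mixture of the conditional laws. Finally, mix in an arbitrarily small amount of a law with $U=F=0$ that obeys $\mathcal M$. This makes the budgets strict and proves the claim.

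For every $\eta>0$ there is consequently a rule $G$ with $\max_{\mathcal N}J(\cdot,G)\le V(\mathcal M)+\eta$. Given an instance that obeys $\mathcal M$, attach to each state a pair $(f,u)$ attaining its defect. The resulting empirical law lies in $\mathcal N$, so $\frac1n\sum_j\Gamma_G(s_j)\le V(\mathcal M)+\eta$. The rule is bounded and does not depend on $n$. Theorem 4.1 completes the proof. □

## 5 Mean Absolute Error

We now take $\ell(f,r)=|f-r|$ and drop the restriction to finitely many states.

### 5.1 Gradient Rules

For $\psi:\mathbb R\to[-1,1]$ and $\kappa\in[0,1]$, consider

$$G(f,\omega)=\psi(f-\gamma)+\kappa\,\frac o{\hat p}\big(\psi(f-r)-\psi(f-\gamma)\big).\tag{5}$$

With $\psi=\mathrm{sign}$ and $\kappa=1$, this is the gradient of the DR estimator. Other choices smooth the loss and inflate the learned propensities. In all cases $|G|\le2/\hat p$, so the last term in Theorem 4.1 is $9\sigma$. The defects are bounded as follows (see appendix for proofs).

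**Lemma 5.1** (Defect of Smoothed Rules)**.** *Let $h>0$.*

*(a) If $\psi(z)$ is $z/h$ clipped to $[-1,1]$ and $\kappa=1$, then $\Gamma_G\le h/4+|\Delta|\xi/h$.*

*(b) If $\psi(z)=z/(|z|+h)$, then with $w=\kappa p/\hat p$ and $a=(w-1)_+$,*
$$\Gamma_G\le h+2|1-w|\xi+2a\,\mathbf 1\{2a\xi>h\}.$$

*(c) If $\psi=\mathrm{sign}$ and $\kappa=1$, then $\Gamma_G\le2|\Delta|\,\mathbf 1\{\xi>0\}$.*

### 5.2 Optimal Bias

**Theorem 5.1** (Optimal Bias for MAE)**.** *Let $v^*$ be the optimal bias of oracle learners or, under Conjecture 2.1, of polynomial-time learners. The following hold whether or not the learners must be proper. Let $0<B<1$.*

*(i) Under the budget $\mathbb E|\Delta|\xi<B$,*
$$\sqrt B-3B\le v^*\le\sqrt B.$$

*(ii) Add the budgets $\mathbb E\Delta^2<\alpha^2$ and $\mathbb E\xi^2<\beta^2$, where $\alpha,\beta\in(0,1]$ and $B\le\alpha\beta$. Then $\Phi/8\le v^*\le6\Phi$, where*
$$\Phi=\min\big\{\sqrt B,\ (\alpha^2B)^{1/3},\ \alpha\sqrt\beta,\ \beta\big\}.$$

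*(iii) Under the budget in (i), restrict the true ratings to $\{0,1/L,\dots,1\}$ for an integer $L\ge1$. Then $\Psi/24\le v^*\le4\Psi$, where $\Psi=\min\{\sqrt B,LB\}$.*

*Algorithm 1, tuned to the budgets, attains each upper bound for every $n$ up to an additive $9\sigma$. The lower bounds in (ii) and (iii) hold even when $\gamma_j$ and $\hat p_j$ are constant in $j$ and $1\le p_j/\hat p_j\le2$.*

*Proof.* **Upper bounds.** By Theorem 4.1, it suffices to bound the average defect. For (i), use Lemma 5.1(a) with $h=2\sqrt B$.

For (ii), note that $B\le\Phi$. Part (i) handles the first term of $\Phi$. Lemma 5.1(b) handles the other three.

- Take $\kappa=1$ and $h=(\alpha^2B)^{1/3}$. By Markov's inequality, at most a fraction $2B/h$ of pairs have $2a\xi>h$. By Cauchy–Schwarz, the average defect is at most $h+2B+2\alpha\sqrt{2B/h}\le4h+2B$.
- Take $\kappa=1/(1+\lambda)$ with $\lambda=\alpha/(2\sqrt\beta)$, and $h=B$. Then $|1-w|\le|\Delta|+\lambda$ and $a\le(|\Delta|-\lambda)_+\le\Delta^2/(4\lambda)$. The average defect is at most $3B+2\lambda\beta+\alpha^2/(2\lambda)=3B+2\alpha\sqrt\beta$.
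- Take $\kappa=0$ and $h=B$. The average defect is at most $B+2\beta$.

For (iii), round each $\gamma_j$ to the nearest rating level. The result differs from $r_j$ only if $\xi_j\ge1/(2L)$. Lemma 5.1(c), applied to the rounded imputations, gives average defect at most $4LB$. Use this rule or the one in (i), whichever has the smaller bound.

**Lower bounds.** By Theorem 3.1, it suffices to exhibit couplings with large improper gain. For (i), use Table 1 with $b=\sqrt B-B$. Eq. 4 gives $\mathbb E|\Delta|\xi<B$ and $\mathrm{gain}^\circ\ge b-2b^2\ge\sqrt B-3B$.

For the other parts, fix $b\in(0,\frac12]$ and $\lambda\in(0,1]$. Let $F=\gamma=\frac12$ and $\hat p=\lambda/24$. Let $r=\frac12+by$ for a uniform sign $y$. Independently, call the pair an outlier with probability $\mu=2b/(1+\lambda+2b)$, and set

$$(U,p)=\begin{cases}\big((1-y)/2,\ (1+\lambda)\hat p\big)&\text{for an outlier},\\ (r,\ \hat p)&\text{otherwise}.\end{cases}$$

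Eq. 3 holds on observed pairs because $(1-\mu)b=\mu(1+\lambda)/2$. It holds on missing pairs by symmetry in $y$. The same symmetry shows that every function of $(F,\omega)$ has expected loss at least $b(1-2\hat p)$. The expected loss of $U$ is $\mu(b+\frac12)=b-\lambda b/(1+\lambda+2b)\le b-\lambda b/3$. Therefore

$$\mathrm{gain}^\circ\ge\lambda b/4,\qquad\mathbb E\Delta^2<2\lambda^2b,\qquad\mathbb E\xi^2=b^2,\qquad\mathbb E|\Delta|\xi<2\lambda b^2.$$

For (ii), put $b_0=\max\{\Phi,\Phi^2/\alpha^2\}$. The four terms in the definition of $\Phi$ imply $b_0\le\min\{\beta,B/\Phi\}$. Hence $b=b_0/2$ and $\lambda=\Phi/b_0$ meet all three budgets, and $\lambda b/4=\Phi/8$.

For (iii), we need $\frac12\pm b$ to be rating levels. The smallest such $b>0$ is at most $1/L$, the largest is $\frac12$, and consecutive ones have ratio at most 3. If one of them is at most $\sqrt B/2$, take the largest such value and $\lambda=1$. Then $\lambda b/4\ge\sqrt B/24$. Otherwise take the smallest value and $\lambda=B/(4b^2)$. Then $\lambda b/4\ge LB/16$. Both choices meet the budget. □

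Table 2 compares these results with Eq. 1. There is no such gap for MSE. For $\ell=(f-r)^2/2$, the rule in Eq. 5 with $\psi(z)=z$ on $[-1,1]$ and $\kappa=1$ has mean $f-r+\Delta(r-\gamma)$. Its defect is thus at most $|\Delta|\xi$.

Table 2: Bias guarantees for MAE.

| Error budgets | Exact DR minimizer | Best efficient learner |
|---|---|---|
| Product bias $B$ | $O(B)$ | $\sqrt B-O(B)$ |
| Root mean square errors $\alpha$ and $\beta$ | $O(\alpha\beta)$ | $\Theta(\min\{\alpha\sqrt\beta,\beta\})$ |
| Product bias $B$ and $L+1$ rating levels | $O(B)$ | $\Theta(\min\{\sqrt B,LB\})$ |

## 6 Related Work

DR estimation originates in the study of missing data (Robins et al., 1994). In recommendation, work following Wang et al. (2019) reduces bias or variance by changing how the imputation model is trained (Guo et al., 2021; Dai et al., 2022; Li et al., 2023). Our lower bounds for MAE apply to any such procedure that runs in polynomial time on the same inputs.

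Foster & Syrgkanis (2023) bound the excess risk of learning with estimated nuisances in terms of the error of a second-stage learner. Yu et al. (2025) give guarantees for stochastic gradient methods under smoothness and strong convexity. Balakrishnan et al. (2023) prove statistical optimality of first-order bias corrections without structural assumptions. We address a different question, namely how much of the product guarantee survives efficient computation for a nonsmooth convex loss.

The closest computational result that we know is by Verchand et al. (2026). They give lower bounds against statistical query and related algorithms for Gaussian mean and covariance estimation from MNAR data. Their problems do not involve imputations or a product bias. Singer & Vondrák (2015) prove query lower bounds for approximately convex functions. In our setting the estimated objective is fully visible. Long & Servedio (2011) show that a small fraction of malicious examples can defeat convex methods for large-margin classification, and the outliers in our couplings play a similar role.

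Several of our tools are borrowed. The reduction uses rejection kernels (Ma & Wu, 2015; Brennan et al., 2018) and the Bernoulli rotations of Brennan & Bresler (2020). Our addition is to sample the rotation matrix from the conditional law given the observations, which works for every finitely supported martingale coupling. Algorithm 1 adapts perturbed leaders and random playouts (Kalai & Vempala, 2005; Cesa-Bianchi & Shamir, 2011; Rakhlin et al., 2012), with an analysis of random order in the style of Shamir (2016). The smoothing in Lemma 5.1(a) is due to Huber (1964). Obtaining an algorithm and a matching hardness result from one local program follows the pattern of Raghavendra (2008).

## 7 Conclusions

For convex Lipschitz losses and finitely many states, the optimal bias of efficient proper learning is the largest gain of a martingale coupling. For MAE on a continuous rating scale, efficiency replaces the product bias by its square root. On a scale with few levels, it costs only a constant factor.

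The lower bounds concern worst-case convex hypothesis spaces, and the polynomial-time ones rest on Conjecture 2.1. They do not settle particular spaces such as those used in matrix factorization. They also leave open whether better guarantees are possible when $\sigma$ is much smaller than in our constructions.

# Supplementary Material

## A Proofs of Lemmas and Theorems

### A.1 Lemma 2.1 (Uniform Deviation)

*Proof.* Let $\varepsilon_j$ be independent uniform signs. By symmetrization, the left side is at most $\frac2n\mathbb E\sup_f\sum_j\varepsilon_jZ_j\varphi_j(f_j)$.

The contraction lemma states that applying $c$-Lipschitz maps to the coordinates of a set multiplies $\mathbb E\sup_x\sum_j\varepsilon_jx_j$ by at most $c$ (Shalev-Shwartz & Ben-David, 2014, Lemma 26.9). Given $Z_j$, the quantity $Z_j\varphi_j(f_j)$ is a $c$-Lipschitz function of $f_j/\hat p_j$. We obtain the bound $\frac{2c}n\mathbb E\sup_f\sum_j\varepsilon_jf_j/\hat p_j$.

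Finally, $N_j$ has the law of $\varepsilon_j|N_j|$, and $\mathbb E|N_j|=1$. By Jensen's inequality, the bound is at most $2c\sigma$. □

### A.2 Theorem 3.1 (Lower Bound)

*Proof.* Applying $x\mapsto\eta+(1-2\eta)x$ to both $F$ and $U$ preserves Eq. 3 and changes either gain by at most $2\eta$. We may thus assume $F,U\in[\eta,1-\eta]$ for some $\eta>0$. Constants below may depend on $\nu$.

Let $R_1=\mathbb E\,\ell(U,r)$. Let $R_0=\mathbb E\,\ell(F,r)$ for the statement about proper learners, and $R_0=\inf_a\mathbb E\,\ell(a(F,\omega),r)$ for the other statement. Suppose a learner guarantees a bias $v<R_0-R_1$.

Draw $(s_j,F_j,U_j)$ independently from $\nu$ for all pairs, and from now on write $F$ and $U$ for the resulting vectors. In each model we define a null space $\mathcal H_0$ and a planted space $\mathcal H_1$ such that

$$\mathbb E\,\mathcal P(\hat f)\ge R_0-o(1)\ \text{ on }\mathcal H_0,\qquad\mathbb E\,\mathcal P(\hat f)\le R_1+v+o(1)\ \text{ on }\mathcal H_1.\tag{6}$$

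Both spaces are fixed before the indicators are drawn. By the law of large numbers, the states obey $\mathcal M$ with probability $1-o(1)$. Losses are bounded, so the second inequality follows once we know that, with probability $1-o(1)$, the space $\mathcal H_1$ has $\sigma\le n^{-1/7}$ and contains a point within $o(1)$ of $U$ in every coordinate.

**Oracle learners.** Let

$$\mathcal H_0=\{f\in[0,1]^n:\|f-F\|_2\le n^{1/4}\},\qquad\mathcal H_1=\mathrm{conv}(\mathcal H_0\cup\{U\}).$$

By Cauchy–Schwarz, $\mathcal H_0$ has $\sigma=O(n^{-1/4})$, and adding $U$ increases this by $O(n^{-1/2})$. This gives the second inequality in Eq. 6.

Every $f\in\mathcal H_0$ has $\mathcal P(f)\ge\mathcal P(F)-n^{-1/4}$, which gives the first inequality for proper learners. Fix an oracle for $\mathcal H_0$ that depends only on $F$. Given $F$, all observations and the learner's coins, the law of $r_j$ depends only on $(F_j,\omega_j)$. This gives the first inequality for arbitrary learners.

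Let the oracle for $\mathcal H_1$ answer as the oracle for $\mathcal H_0$ does, unless $U$ is strictly better, in which case it returns $U$. Run the learner on $\mathcal H_0$, and condition on $F$, the observations and its coins. Its queries are now fixed. The variables $U_j-F_j$ are independent, lie in intervals of length one, and are centered by Eq. 3.

Consider a query that maximizes $\langle z,f\rangle$. For two convex bodies with a common interior point, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). So there is a decomposition $z=z'+z''$, not depending on $U$, with

$$\max_{\mathcal H_0}\langle z,f\rangle=\max_{[0,1]^n}\langle z',f\rangle+\langle z'',F\rangle+n^{1/4}\|z''\|_2.$$

Since $U\in[0,1]^n$, it is strictly better only if $\langle z'',U-F\rangle>n^{1/4}\|z''\|_2$. By Hoeffding's inequality, this has probability at most $e^{-2\sqrt n}$. A union bound over the queries shows that the runs on $\mathcal H_0$ and $\mathcal H_1$ coincide with probability at least $1-e^{-\sqrt n}$. This contradicts Eq. 6.

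**Polynomial-time learners.** We proceed in four steps.

*Step 1: the two spaces.* Take $\sqrt m$ users and $m$ items, so that $n=m^{3/2}$. Let $K=m^5$, $\tau=1/\log m$ and $\rho=C_0\sqrt m/\tau$, where $C_0$ is an absolute constant chosen in Step 3. Let $\Xi$ be an independent $n\times K$ standard Gaussian matrix, and let $S$ be an independent uniform set of $m^2$ columns. Define $\mathcal H_0$ and $\mathcal H_1$ by Eq. 2, with offset $F$ and respective features

$$X=\rho\,\Xi\qquad\text{and}\qquad X=(U-F)\mathbf 1_S^\top+\rho\,\Xi.\tag{7}$$

In the planted case, $\theta=\mathbf 1_S/m^2$ predicts $U$ plus Gaussian noise of standard deviation $\rho/m=O(m^{-1/2}\log m)$ in each coordinate. With probability $1-o(1)$, this prediction is uniformly within $o(1)$ of $U$, and hence lies in $\mathcal H_1$.

Also, $\max_{j,k}|X_{jk}|=O(\rho\sqrt{\log m})$ with probability $1-o(1)$. On that event, Bernstein's inequality for the variables $N_j$ and a union bound over columns give

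$$\sigma=O\Big(\rho\sqrt{\log m}\,\sqrt{(\log K)/n}\Big)=O(n^{-1/6}\log^2n).$$

This proves the second inequality in Eq. 6.

In the null case, let $g_j\in[-1,1]$ be a subgradient of $\ell(\cdot,r_j)$ at $F_j$. By convexity, every $f\in\mathcal H_0$ satisfies $\mathcal P(f)\ge\mathcal P(F)-\|X^\top g\|_\infty/n$. Since $g$ is independent of $\Xi$, the last term has mean at most $\rho\sqrt{2\log(2K)/n}=o(1)$. This proves the first inequality for proper learners. For arbitrary learners it follows as in the oracle model, because $X$ is independent of everything else.

*Step 2: from bits to Gaussians.* Take a matrix from Conjecture 2.1. Split its parts into $m^{1/4}$ groups of $\sqrt m$ parts, and permute the columns of each group independently and uniformly. Under either hypothesis, the groups are now independent and identically distributed. We process each group separately, identifying its parts with the users.

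Let $\phi$ be the standard Gaussian density, and define

$$I=\{x:|x-\tau/2|\le(\log2)/\tau\},\qquad\chi(x)=\big(e^{\tau(x-\tau/2)}-1\big)\mathbf 1_I(x).$$

Then $|\chi|\le1$. The reflection $x\mapsto\tau-x$ shows that $N(0,1)$ and $N(\tau,1)$ give $I$ the same mass, so $\int\chi\phi=0$.

Replace each one in the matrix by a draw from the density $(1+\chi)\phi$, and each zero by a draw from $(1-\chi)\phi$. Rejection sampling does this with success probability $\frac12$ per trial, so $m$ trials per entry suffice with probability $1-o(1)$.

A fair bit becomes $N(0,1)$. A planted one gets a density that agrees with that of $N(\tau,1)$ on $I$, so their total variation distance is $e^{-\Omega(\log^2m)}$. Up to total variation $o(1)$ over the whole group, user $i$ therefore has an $m\times K$ matrix $Y_i$ of the following form. Under the null hypothesis it is standard Gaussian. Under the planted hypothesis it has the additional mean $\tau e_{J_i}\mathbf 1_S^\top$, where $J_i$ is the planted row.

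*Step 3: from Gaussians to features.* Draw $(F_j,\omega_j)$ independently for all pairs from their law under $\nu$. Draw a uniform test pair $j^*$, and draw $r_{j^*}$ from its conditional law given $(F_{j^*},\omega_{j^*})$. Write $Z$ for all these variables.

For each user $i$, form an $m\times m$ matrix $A_i$ whose rows are indexed by that user's pairs. Given $Z$, all entries are independent, and each entry in row $j$ has the conditional law of $U_j-F_j$ given $Z$. By Eq. 3, all rows other than $j^*$ are centered. Row $j^*$ has norm at most $\sqrt m$.

An $m\times m$ matrix with independent centered entries in $[-1,1]$ has operator norm $O(\sqrt m)$ with probability at least $1-2e^{-m}$ (Vershynin, 2018, Theorem 4.4.5). We can thus choose $C_0$ so that all $\|A_i\|\le C_0\sqrt m$ with probability $1-o(1)$. If this event or the sampling in Step 2 fails, the group outputs zero.

Otherwise, compute $M_i$ with $M_iM_i^\top=C_0^2m\,\mathrm{Id}-A_iA_i^\top$. Draw a fresh standard Gaussian matrix $Y_i'$, and give user $i$ the features

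$$X_i=\tau^{-1}(A_iY_i+M_iY_i').$$

Condition on $Z$, the matrices $A_i$ and any planted positions. For Gaussian $Y_i$, the entries of $X$ are independent Gaussians of variance $\rho^2$. Their mean is zero under the null hypothesis. Under the planted hypothesis, $X_i$ has mean $A_ie_{J_i}\mathbf 1_S^\top$.

Given $Z$ and the planted positions, the concatenation of the columns $A_ie_{J_i}$ has exactly the conditional law of $U-F$ given $Z$. Hence, under either hypothesis, $(Z,X)$ is within total variation $o(1)$ of its law in the corresponding case of Eq. 7, with $j^*$ drawn independently of the instance and the observations.

*Step 4: the test.* Run the learner on $F$, $X$ and the observations, and let the group output $\ell(\hat f_{j^*},r_{j^*})\in[0,1]$. By Step 3, its mean is $\mathbb E\,\mathcal P(\hat f)+o(1)$. By Eq. 6, this is at least $R_0-o(1)$ under the null hypothesis and at most $R_1+v+o(1)$ under the planted hypothesis.

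Average the $m^{1/4}$ independent outputs, and compare the result with a fixed threshold strictly between $R_1+v$ and $R_0$. This test runs in polynomial time, and its error tends to zero by Hoeffding's inequality. This contradicts Conjecture 2.1. □

### A.3 Theorem 4.1 (Excess Bound)

*Proof.* Let $f^*$ minimize $\mathcal P$ over $\mathcal H$, and write $\ell_j(f)=\ell(f_j,r_j)$.

*Step 1: linear regret.* Given the ordering and the history before step $t$, define

$$W_t=\mathbb E_N\min_{f\in\mathcal H}\Big\{\sum_{i<t}G_if_{j_i}+\sum_{j\in D_t}c_jN_jf_j\Big\}.$$

Let $\varphi(x)$ be the same expression with the coefficient of $f_{j_t}$ replaced by $x$. This function is concave and 1-Lipschitz. With $c=c_{j_t}$ and $N=N_{j_t}$, we have $W_t=\mathbb E\varphi(cN)$ and $W_{t+1}=\varphi(G_t)$.

Coordinate $j_t$ of any minimizer is a supergradient of the minimum with respect to its coefficient. It therefore equals the derivative almost everywhere. So the conditional mean of $f^t_{j_t}$ is $\bar f_t=\mathbb E\varphi'(cN)$.

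Integration by parts against $e^{-|x|}/2$ gives $c\bar f_t=\mathbb E[\varphi(cN)\,\mathrm{sign}(N)]$. By Jensen's inequality,

$$W_t\pm c\bar f_t=\mathbb E\varphi(\pm c|N|)\le\varphi(\pm c).$$

Concavity then gives $W_t+x\bar f_t\le\varphi(x)$ for all $|x|\le c$. In particular, $G_t\bar f_t\le W_{t+1}-W_t$.

We sum over $t$ and use three facts. First, $W_{T+1}\le\sum_tG_tf^*_{j_t}$. Second, $-W_1=\Lambda\,\mathbb E\max_{\mathcal H}\sum_jN_jf_j/\hat p_j$ by symmetry. Third, $f^t$ averages $n$ independent draws, so the conditional mean of $|f^t_{j_t}-\bar f_t|$ is at most $n^{-1/2}$. Together they give

$$\mathbb E\sum_{t\le T}G_t(f^t_{j_t}-f^*_{j_t})\le\Lambda n\sigma.$$

*Step 2: from gradients to losses.* The indicator $o_{j_t}$ has not been read when $f^t$ is computed. Given the ordering and $f^t$, it is still $\mathrm{Bernoulli}(p_{j_t})$. The definition of the defect therefore gives

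$$\mathbb E[\ell_{j_t}(f^t)-\ell_{j_t}(f^*)]\le\mathbb E[G_t(f^t_{j_t}-f^*_{j_t})]+\mathbb E\,\Gamma_G(s_{j_t}).$$

Each $j_t$ is uniform and $T\ge n/2$. Hence

$$\frac1T\sum_{t\le T}\mathbb E\,\ell_{j_t}(f^t)\le\mathcal P(f^*)+\frac1n\sum_j\Gamma_G(s_j)+2\Lambda\sigma.\tag{8}$$

*Step 3: from one pair to all pairs.* Let $d=|D_t|\ge n/2$. Given $D_t$ and $f^t$, the pair $j_t$ is uniform on $D_t$. Thus

$$\mathbb E[\mathcal P(f^t)-\ell_{j_t}(f^t)]\le\frac1d\,\mathbb E\sup_{f\in\mathcal H}\sum_j\Big(\frac dn-\mathbf 1\{j\in D_t\}\Big)\ell_j(f).$$

Let $D'$ consist of the last $d'$ pairs of the ordering, where $d'\sim\mathrm{Binomial}(n,d/n)$ is independent. Each pair belongs to $D'$ independently with probability $d/n$. Replacing $D_t$ by $D'$ changes the expected supremum by at most $\mathbb E|d-d'|\le\sqrt n/2$. By Lemma 2.1 and $\sigma\ge n^{-1/2}$, the right side is at most $(2n\sigma+\sqrt n/2)/d\le5\sigma$.

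Finally, $\mathcal P(\hat f)\le\frac1T\sum_t\mathcal P(f^t)$ by convexity. Combining this with Eq. 8 proves the theorem. □

### A.4 Lemma 5.1 (Defect of Smoothed Rules)

*Proof.* Fix $f,u\in[0,1]$. Put $z=f-r$ and $y=f-\gamma$, so that $|z-y|=\xi$. With $w=\kappa p/\hat p$, the mean of the rule is

$$g=\psi(z)+(w-1)\big(\psi(z)-\psi(y)\big).$$

Since $\psi(z)(u-r)\le|u-r|$ and $|f-u|\le1$,

$$|f-r|-|u-r|-g(f-u)\le\big(|z|-z\psi(z)\big)+|w-1|\,|\psi(z)-\psi(y)|.$$

In (a), the first term is at most $h/4$ and the second is at most $|\Delta|\xi/h$. In (c), the first term is zero and the second is at most $2|\Delta|\mathbf 1\{\xi>0\}$.

For (b), use instead

$$|f-r|-|u-r|-g(f-u)=(|z|-gz)+\big(g(u-r)-|u-r|\big)\le(|z|-gz)+(|g|-1)_+.$$

The identity

$$\psi(z)-\psi(y)=\frac{(z-y)+\psi(y)(|y|-|z|)}{|z|+h}$$

gives $|\psi(z)-\psi(y)|\le2\xi/(|z|+h)$. Also, $|z|-z\psi(z)=h|z|/(|z|+h)\le h$. Hence $|z|-gz\le h+2|1-w|\xi$.

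If $w\le1$, then $g$ is a convex combination of $\psi(z)$ and $\psi(y)$, so $|g|\le1$. If $w>1$, then $|g|\le1+2a$ and also

$$|g|\le\frac{|z|+2a\xi}{|z|+h}.$$

The last expression is at most one unless $2a\xi>h$. Therefore $(|g|-1)_+\le2a\,\mathbf 1\{2a\xi>h\}$, which proves (b). □
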